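\documentclass[aps,physrev,onecolumn,10pt,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sfat}{sfat}

\begin{document}

\title{Sequential Capacity of Quantum Processes under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which kinds of noise destroy the superlinear response complexity of a quantum
process? Wang showed that $K$ transitions of fixed dimension have sequential
response capacity of order $K\log K$, and that Pauli noise can reduce the
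capacity of phase gates to order $K$. We determine the capacity under arbitrary
noise, which may be unknown and vary with time. For every class of memoryless
channels closed under unitary changes of the input, other than classes that
ignore the input, the capacity at small gap $\gamma$ has order
$K\log(\min\{K,1/\lambda\}/\gamma)$. Here $\lambda$ is the least trace distance
between the environment states of two orthogonal inputs, and the constants
depend only on the dimension. The same law holds with internal memory under
identical local noise. The upper bound rests on an exact programming theorem.
If the Kraus products of a channel span the matrix algebra, one processor
implements all nearby channels without error from programs of bounded energy,
even when no finite-dimensional exact program exists. For smooth families,
Heisenberg scaling on a parameter interval forces capacity $K\log K$.
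Heisenberg scaling at a single point forces at least $K\log\log K$, and this
third growth rate is attained.
\end{abstract}
\maketitle

\section{Introduction}

A device probed $K$ times in succession may act by a different unknown channel
at each step. Sequential response capacity measures the richness of the
resulting behaviors. It is the sequential fat-shattering dimension~\cite{rst}
of the acceptance probabilities of adaptive testers. In fixed dimension and at
fixed gap, covering arguments bound it by $O(K\log K)$~\cite{raza}.
Wang~\cite{wang} proved that qubit phase gates attain this order, whereas
classical processes have linear capacity.

That work also solved one noisy model at fixed gap: phase gates followed by
known Pauli errors. The logarithm survives bit flips and is cut off by phase
flips. Both bounds use the Pauli structure. They leave open which property of a
noise channel decides the outcome, and they do not cover amplitude damping or
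unknown noise.

Quantum metrology suggests where to look. Zhou and Jiang~\cite{zj} showed that
the Fisher information of repeated channel uses grows quadratically exactly
when the Hamiltonian lies outside the span of the Kraus products. Their
criterion concerns infinitesimal changes of one parameter. So do the local
simulations used to bound Fisher information~\cite{dkg,kd}. Capacity concerns
finite changes of $K$ independent parameters, and the errors of a local
simulation accumulate along the run.

An exact program avoids this accumulation~\cite{ji,wang}, but exact programs
are restricted by no-go theorems. Distinct unitary channels need orthogonal
programs~\cite{nc}, and amplitude damping has no finite-dimensional
processor~\cite{hzb}. Liu and Han~\cite{lh} characterize the finite lists of
channels that admit overlapping programs. They also show that $a$ distinct
damping probabilities in $(0,1)$ need program dimension $a$, because the
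programs are eigenvectors of one operator. Finite programs are known for
symmetric classes~\cite{gbw}. Capacity, however, is controlled by the entropy
of the programs rather than their dimension, and we show that this entropy can
be bounded with no symmetry assumption.

\subsection{Main results}

The \emph{leakage} of a channel is the least trace distance between the
environment states produced by two orthogonal inputs. Let $\mathcal H$ be a
class of channels on $\mathbb C^d$ that is closed under input unitaries, and
let $\lambda<1$ be the infimum of its leakages. Theorem~\ref{thm:law} gives
\[
 C_\gamma(\mathcal H,K)
 =\Theta_d\!\left(K\log_2\frac{\min\{K,1/\lambda\}}{\gamma}\right)
\]
for all $K$ and all small gaps $\gamma$. The constants are the same for every
class. One number therefore determines the order of capacity for all
basis-independent models of memoryless dynamics. At $\lambda=0$ we recover the
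noiseless order of Ref.~\cite{wang}. Corollary~\ref{cor:memory} extends the law
to processes with noisy internal memory.

The main tool is Theorem~\ref{thm:program}. Around every channel of positive
leakage, a whole neighborhood can be programmed exactly by finitely many
oscillators with bounded mean excitation number.

For a smooth one-parameter family, the condition of Ref.~\cite{zj} forces
superlinear capacity but does not determine its order.
Theorem~\ref{thm:curves} gives $K\log K$ when the condition holds on an
interval, and $K\log\log K$ when it holds at a point away from which leakage
grows linearly. For unknown gates from a matrix algebra followed by any known
noise, the condition is necessary and sufficient for superlinear capacity
(Theorem~\ref{thm:algebra}). Finally, Corollary~\ref{cor:pauli} settles the
small-margin question for dephasing posed in Ref.~\cite{wang}.

Appendices~\ref{app:program} and~\ref{app:upper} construct the programs and
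derive the upper bounds. Appendices~\ref{app:lower} and~\ref{app:pulse} contain
the lower constructions, and Appendix~\ref{app:known} treats known noise and
neighborhoods.

\section{Processes, tests, and leakage}
\label{sec:model}

We use the model of Ref.~\cite{wang} with a restricted set of transitions. Fix
a visible dimension $d\geq2$ and a memory dimension $r\geq1$, and put $n=dr$.
Let $\mathcal H$ be a nonempty set of channels on
$\mathbb C^d\otimes\mathbb C^r$. A process starts from a fixed known product
state and applies $\Phi_1,\ldots,\Phi_K\in\mathcal H$ in order. At each step
the tester supplies the visible input and receives the visible output, while
the memory stays hidden. The process is \emph{memoryless} if $r=1$.

A tester $E$ may keep any finite quantum workspace and act adaptively. It ends
with a binary measurement, without postselection. Write $f_P(E)$ for its
acceptance probability on the process $P$.

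\begin{definition}[Sequential response capacity]
A binary tree of depth $L$ carries a tester $E_u$ and a threshold $s_u$ at each
node $u\in\{\pm1\}^{<L}$. It is $\gamma$-shattered if every $b\in\{\pm1\}^L$
has a witness process $P_b$ such that
\[
 b_j\bigl[f_{P_b}(E_{b_{<j}})-s_{b_{<j}}\bigr]\geq\gamma/2
 \qquad(j=1,\ldots,L).
\]
The supremum of the shattered depths of a process class is denoted by
$\sfat_\gamma$. For the class above we write $C_\gamma(\mathcal H,K)$.
\end{definition}

A \emph{dilation} of a channel $\Phi$ on $\mathbb C^n$ is an isometry
$V:\mathbb C^n\to\mathbb C^n\otimes\mathcal K$ with
$\Phi(X)=\Tr_{\mathcal K}VXV^*$. We take $\mathcal K=\mathbb C^{n^2}$ unless
stated otherwise, and omit identity factors. Tracing out the output instead of
$\mathcal K$ gives the complementary channel $\Phi^c$. If $K_i$ are Kraus
operators, the \emph{Kraus span} is
\[
 \mathcal S(\Phi)=\operatorname{span}\{K_i^*K_j\}
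 =\{V^*hV: h\text{ acts on }\mathcal K\}\subseteq\mathsf M_n,
\]
where $\mathsf M_n$ is the full matrix algebra. This space is the
noncommutative graph of zero-error information theory~\cite{dsw}. Unmarked
norms are operator norms, $\Ad_U(X)=UXU^*$, the binary entropy is $h_2$, and
$1/0=\infty$.

\begin{definition}[Leakage]
The leakage of $\Phi$ is
\[
 \lambda(\Phi)=\min_{\rho_0\perp\rho_1}
 \tfrac12\|\Phi^c(\rho_0)-\Phi^c(\rho_1)\|_1,
\]
where the minimum is over states with orthogonal supports. We set
$\lambda(\mathcal H)=\inf_{\Phi\in\mathcal H}\lambda(\Phi)$.
\end{definition}

Equivalently, $\lambda(\Phi)$ is the minimum of $\|\Phi^c(Z)\|_1/\|Z\|_1$ over
nonzero traceless Hermitian $Z$. It does not depend on the dilation and is
unchanged by input unitaries. Replacing $V$ by $V'$ changes it by at most
$2\|V-V'\|$, which also bounds the diamond distance between the two channels.

The value $\lambda(\Phi)=1$ occurs only if $\Phi$ ignores its input. Indeed, it
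forces $\langle\psi|\Phi^*(O)|\phi\rangle=0$ for every output observable $O$
and all $\psi\perp\phi$, so every $\Phi^*(O)$ is scalar.

\begin{lemma}[Leakage and the Kraus span]
\label{lem:dual}
If $\lambda=\lambda(\Phi)>0$, every Hermitian $X$ equals $V^*hV$ for a
Hermitian $h$ with $\|h\|\leq3\|X\|/\lambda$. Conversely, if every Hermitian
$X$ equals $V^*hV$ for some $h$ with $\|h\|\leq\kappa\|X\|$, then
$\lambda(\Phi)\geq1/\kappa$. In particular, $\lambda(\Phi)>0$ if and only if
$\mathcal S(\Phi)=\mathsf M_n$.
\end{lemma}

\begin{proof}
For Hermitian $Z$, put $u=\|\Phi^c(Z)\|_1$ and $Z_0=Z-(\Tr Z)I/n$. Then
$|\Tr Z|\leq u$ and $\lambda\|Z_0\|_1\leq\|\Phi^c(Z_0)\|_1\leq2u$, so
$\|Z\|_1\leq3u/\lambda$. The real functional $\Phi^c(Z)\mapsto\Tr XZ$ is thus
well defined, with norm at most $3\|X\|/\lambda$. Its Hahn--Banach extension to
all Hermitian operators gives $h$. For the converse, take $X=\sgn Z$, so that
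$\|Z\|_1=\Tr h\Phi^c(Z)\leq\kappa\|\Phi^c(Z)\|_1$.
\end{proof}

\section{The noise law and its program mechanism}
\label{sec:law}

Call a memoryless class $\mathcal H$ \emph{invariant} if $\Phi\in\mathcal H$
implies $\Phi\circ\Ad_U\in\mathcal H$ for every unitary $U$. Such a class
describes an unknown gate followed by noise from an arbitrary set. The noise
need not be known, and it may differ between transitions.

\begin{theorem}[Duration, noise and precision law]
\label{thm:law}
Let $\mathcal H$ be an invariant class on $\mathbb C^d$ with
$\lambda=\lambda(\mathcal H)<1$. Then
\begin{equation}
 C_\gamma(\mathcal H,K)
 =\Theta_d\!\left(K\log_2\frac{\min\{K,1/\lambda\}}{\gamma}\right),
 \qquad K\geq1,\quad 0<\gamma\leq\frac{(1-\lambda)^2}{16}.
 \label{eq:law}
\end{equation}
The constants are independent of $\mathcal H,K,\gamma$. For
$0<\gamma\leq1/16$, the upper bound holds for every set of transitions, with or
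without memory or invariance, with a constant depending only on $n$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper} derives the upper bound from
Theorem~\ref{thm:program}. Appendix~\ref{app:lower} proves the lower bound.
\end{proof}

For the lower bound, the tester encodes a qubit in two inputs that the
environment can barely distinguish. The qubit then stays coherent for about
$1/\lambda$ transitions, which suffices for the phase trees of
Ref.~\cite{wang}. The upper bound has to exclude every other use of the
process.

A \emph{processor} is a fixed channel $\mathcal Q$ from the input and a program
register to the output. It implements $\Phi$ from the program $\pi$ if
$\mathcal Q(X\otimes\pi)=\Phi(X)$ for all $X$. Our programs are the coherent
phase states~\cite{ss}
\[
 |\zeta\rangle=\sqrt{1-|\zeta|^2}\sum_{k\geq0}\zeta^k|k\rangle,
 \qquad|\zeta|<1,
\]
and their products $|\boldsymbol\zeta\rangle=\bigotimes_a|\zeta_a\rangle$ over
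several oscillator modes. The shift defined by $S|k\rangle=|k-1\rangle$ and
$S|0\rangle=0$ has norm one, and $S|\zeta\rangle=\zeta|\zeta\rangle$.

\begin{theorem}[Exact programs of bounded energy]
\label{thm:program}
Let $V_0$ dilate a channel on $\mathbb C^n$ with leakage $\lambda>0$. One
processor exactly implements every channel that has a dilation $V$ with
$\|V-V_0\|\leq\lambda/(36n^7)$. The programs are states
$|\boldsymbol\zeta\rangle$ of $n^4$ modes with all $|\zeta_a|\leq1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:program}.
\end{proof}

Amplitude damping illustrates why such programs can exist. On a qubit and one
mode, apply the Kraus operators
\[
 |0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes S,
 \qquad |0\rangle\langle1|\otimes|0\rangle\langle0|,
\]
and discard the mode. With program $|\zeta\rangle$, they act on the qubit as
$\diag(1,\zeta)$ and $\sqrt{1-|\zeta|^2}\,|0\rangle\langle1|$. Taking
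$\zeta=\sqrt{1-p}\,e^{i\theta}$ implements the phase $\theta$ with any damping
probability $p>0$. The programs are linearly independent, as
Refs.~\cite{hzb,lh} require, but their mean excitation number is only
$(1-p)/p$.

In general, we replace each matrix entry of $V-V_0$ by a small multiple of a
shift. The resulting operator acts correctly on programs but is not an
isometry. Positive leakage lets us repair it by a positive operator on the
discarded systems. The repair has identity expectation in every valid program,
so it does not affect the output.

\begin{corollary}[Processes with noisy memory]
\label{cor:memory}
Let $r=d^w$, and let $\mathcal N$ be a channel on $\mathbb C^d$ with leakage
$\lambda<1$. Let $\mathcal H$ consist of all transitions
$\mathcal N^{\otimes(w+1)}\circ\Psi$, where $\Psi$ is any channel on the
visible system and memory. Then Eq.~\eqref{eq:law} holds for this $\lambda$,
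with constants depending only on $d,r$.
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{app:lower}.
\end{proof}

Table~\ref{tab:examples} lists examples. Its second row includes a complete
measurement in an unknown basis. Thus transitions with classical outputs can
have capacity $K\log K$, and the linear classical bound of Ref.~\cite{wang}
depends on the measurement basis being fixed.

\begin{table}[ht]
\caption{An unknown unitary followed by noise, for small gaps. In the first two
rows the Kraus span has dimension less than $d^2$. The complement of amplitude
damping contracts the Bloch axes by $\sqrt p,\sqrt p,p$. Depolarization is
treated after Theorem~\ref{thm:curves}.}
\label{tab:examples}
\centering
\begin{tabular}{lll}
\toprule
Noise & Leakage & Capacity order\\
\midrule
Fewer than $d$ Kraus operators & $0$ & $K\log(K/\gamma)$\\
Dephasing of any strength & $0$ & $K\log(K/\gamma)$\\
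Qubit amplitude damping, $p\leq1/2$ & $p$
 & $K\log(\min\{K,1/p\}/\gamma)$\\
Qubit depolarization, $p\leq1/2$ & $\Theta(\sqrt p)$
 & $K\log(\min\{K,1/p\}/\gamma)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Smooth families and an intermediate growth rate}
\label{sec:curves}

We now drop invariance. Let $V(\theta)$, $-1\leq\theta\leq1$, be a twice
continuously differentiable curve of dilations of memoryless channels
$\Phi_\theta$. Its Hamiltonian is the Hermitian operator
$H(\theta)=-iV(\theta)^*V'(\theta)$. Call $\theta$ a \emph{Heisenberg point} if
$H(\theta)\notin\mathcal S(\Phi_\theta)$. This is the condition of
Ref.~\cite{zj}.

\begin{theorem}[Three growth rates]
\label{thm:curves}
Fix such a curve and $0<\gamma<1$, and put $\mathcal H=\{\Phi_\theta\}$. The
following hold as $K\to\infty$.
\begin{enumerate}
\item[(a)] If some open interval consists of Heisenberg points, then
$C_\gamma(\mathcal H,K)=\Theta(K\log K)$.
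\item[(b)] If $0$ is a Heisenberg point, then
$C_\gamma(\mathcal H,K)=\Omega(K\log\log K)$. If also
$\lambda(\Phi_\theta)\geq c|\theta|$ for some $c>0$ and all $\theta$, then
$C_\gamma(\mathcal H,K)=\Theta(K\log\log K)$.
\item[(c)] If $\Phi_\theta$ is not constant and $\lambda(\Phi_\theta)>0$ for
all $\theta$, then $C_\gamma(\mathcal H,K)=\Theta(K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Appendix~\ref{app:upper}, and the lower bounds are in
Appendix~\ref{app:pulse}.
\end{proof}

Error correction at a Heisenberg point turns a parameter offset $\delta$ into a
phase, up to an error of order $\delta^2$. A test stays coherent as long as the
squared offsets have a small sum. We therefore write the parameters as sums of
pulses of decreasing size and read the large pulses first. On an interval of
Heisenberg points, the tester can recenter its code after each scale, so each
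transition is useful at order $\log K$ scales. At a single Heisenberg point, a
transition that has carried a pulse must be skipped afterwards. It can still
record the scale at which its pulse occurred, and this accounts for the factor
$\log\log K$.

For an example of (b), let $\mathcal D_p(\rho)=(1-p)\rho+pI/2$. Its Kraus
operators are $\sqrt{1-3p/4}\,I$ and $\sqrt p\,\sigma_i/2$, where $\sigma_i$
are the Pauli matrices. For a real unit vector $\boldsymbol u$, the observable
$h=\sum_{i=1}^3u_i(|0\rangle\langle i|+|i\rangle\langle0|)$ has norm one and
satisfies $V^*hV=\sqrt{p(1-3p/4)}\,\boldsymbol u\cdot\boldsymbol\sigma$. Hence
$\lambda(\mathcal D_p)\geq\sqrt p/2$. Comparison with the dilation at $p=0$
gives $\lambda(\mathcal D_p)=O(\sqrt p)$. Now consider a phase gate whose error
grows with its angle,
\[
 \Phi_\theta=\mathcal D_{\theta^2}\circ\Ad_{\diag(1,e^{i\theta})}.
\]
Writing $\theta$ for $\sqrt p$ gives a smooth dilation. We have
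$H(0)=|1\rangle\langle1|\notin\mathbb CI=\mathcal S(\Phi_0)$ and
$\lambda(\Phi_\theta)\geq|\theta|/2$. This family has capacity
$\Theta(K\log\log K)$.

\section{Known noise and neighborhoods of a channel}
\label{sec:known}

When the unknown gates range over an algebra and the noise is fixed, the
metrological criterion decides the capacity completely.

\begin{theorem}[Unknown gates followed by known noise]
\label{thm:algebra}
Let $\mathcal N$ be a channel on $\mathbb C^d$, and let
$\mathcal A\subseteq\mathsf M_d$ be a unital $*$-algebra. Suppose that
$\mathcal H=\{\mathcal N\circ\Ad_U:U\in\mathcal A\text{ unitary}\}$ has more
than one member. For fixed $0<\gamma<1$ and $K\to\infty$,
\[
 C_\gamma(\mathcal H,K)=
 \begin{cases}
 \Theta(K),&\mathcal A\subseteq\mathcal S(\mathcal N),\\
 \Theta(K\log K),&\text{otherwise}.
 \end{cases}
\]
\end{theorem}

In particular, qubit phase gates keep their logarithm under a noise channel
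$\mathcal N$ exactly when $\sigma_z\notin\mathcal S(\mathcal N)$. A similar
alternative holds when every small deviation from a nominal channel is allowed.

\begin{corollary}[Local alternative]
\label{cor:local}
Fix a channel $\Phi$ on $\mathbb C^d$ and $0<\gamma<1$. If
$\mathcal S(\Phi)=\mathsf M_d$, some neighborhood of $\Phi$ has capacity
$\Theta(K)$ and can be programmed to diamond error $\epsilon$ with
$O(\log\log(1/\epsilon))$ qubits. Otherwise every neighborhood has capacity
$\Theta(K\log K)$ and requires $\Omega(\log(1/\epsilon))$ program qubits.
\end{corollary}

Finally, consider the family $\mathcal N^{\mathrm P}_{R,T,q}$ of
Ref.~\cite[Section~V]{wang}. The process first loads a classical address $j$
with $R$ possible values, where $R$ is a power of two. In each slot
$t\leq T$ it applies $\diag(1,e^{i\theta_{tj}})$ and then Pauli noise with
known weights $q$. Put $e=\min(q_I,q_Z)+\min(q_X,q_Y)$.

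\begin{corollary}[Pauli noise at all small gaps]
\label{cor:pauli}
For $0\leq e\leq1/8$ and $0<\gamma\leq1/16$,
\[
 \sfat_\gamma\mathcal N^{\mathrm P}_{R,T,q}
 =\Theta\!\left(RT\log_2\frac{\min\{T,1/e\}}{\gamma}\right),
\]
with absolute constants.
\end{corollary}

Appendix~\ref{app:known} proves these three statements.

\section{Discussion}

For basis-independent classes, the logarithmic enhancement lasts for about
$1/\lambda$ transitions, up to a polynomial change that the logarithm absorbs.
Beyond that scale each transition can be replaced by a program of bounded
entropy. Neither the purity of the outputs nor the failure of
finite-dimensional programming decides the order of capacity.

We have not classified all smooth families. A Heisenberg point in the interior
implies superlinear capacity, but we prove the converse only for full Kraus
span and for gates from an algebra. The simplest remaining case is
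$\mathcal N\circ\Ad_{e^{i\theta H}}$ with $H\in\mathcal S(\mathcal N)$ and
$H^2\notin\mathcal S(\mathcal N)$. Processes with a perfect hidden memory and a
noisy interface also lie outside Corollary~\ref{cor:memory}. The dependence of
the constants on dimension has not been optimized.

\appendix

\section{Exact programs from shift eigenvectors}
\label{app:program}

We prove a statement that covers both Theorem~\ref{thm:program} and gates from
an algebra.

\begin{lemma}[Local processor]
\label{lem:processor}
Let $V_0:\mathbb C^n\to\mathbb C^n\otimes\mathcal K$ be an isometry, and let
$V_1,\ldots,V_m$ be contractions between the same spaces. Put
$V(\boldsymbol z)=V_0+\sum_{a=1}^mz_aV_a$. Let $h_1,\ldots,h_q$ be Hermitian
operators on $\mathcal K$ of norm at most $\kappa$, where $\kappa\geq1$.
Suppose that the operators $X_j=V_0^*h_jV_0$ are Hilbert--Schmidt orthonormal,
and that their complex span contains
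\[
 V_a^*hV_b\qquad\text{for all }0\leq a,b\leq m
 \text{ and }h\in\{I,h_1,\ldots,h_q\}.
\]
Set $\beta=1/(6\sqrt n\,mq\kappa)$. Then one processor implements the channel
dilated by $V(\beta\boldsymbol\zeta)$ from the program
$|\boldsymbol\zeta\rangle$, whenever all $|\zeta_a|<1$ and
$V(\beta\boldsymbol\zeta)$ is an isometry.
\end{lemma}

\begin{proof}
Let $S_a$ be the shift on mode $a$. Put $B_0=I$ and $B_a=\beta S_a$, and define
$\widehat V=\sum_{a=0}^mV_a\otimes B_a$. Then
\begin{equation}
 \widehat V(|\psi\rangle\otimes|\boldsymbol\zeta\rangle)
 =V(\beta\boldsymbol\zeta)|\psi\rangle\otimes|\boldsymbol\zeta\rangle.
 \label{eq:eigen}
\end{equation}

\emph{Restoring the isometry.}
We seek bounded self-adjoint operators $Y_j$ on the modes such that
$G=I+\sum_jh_j\otimes Y_j$ satisfies $\widehat V^*G\widehat V=I$. Let a primed
sum run over all $(a,b)\neq(0,0)$, and define
\[
 D_i={\sum_{a,b}}'\Tr(X_iV_a^*V_b)\,B_a^*B_b,\qquad
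 \mathcal L_{ij}(Y)={\sum_{a,b}}'\Tr(X_iV_a^*h_jV_b)\,B_a^*YB_b.
\]
Expanding in the orthonormal family $(X_i)$ gives
\begin{equation}
 \widehat V^*G\widehat V
 =I+\sum_iX_i\otimes\Bigl[Y_i+D_i+\sum_j\mathcal L_{ij}(Y_j)\Bigr].
 \label{eq:expand}
\end{equation}
We have $|\Tr(X_iA)|\leq\sqrt n\|A\|$ for every $A$, and
${\sum}'\|B_a\|\|B_b\|=2m\beta+m^2\beta^2\leq3m\beta$. Therefore
\begin{equation}
 \|D_i\|\leq\frac1{2q\kappa},\qquad
 \|\mathcal L_{ij}(Y)\|\leq\frac{\|Y\|}{2q}.
 \label{eq:small}
\end{equation}
Exchanging $a$ and $b$ shows that $D_i$ is self-adjoint and that
$\mathcal L_{ij}$ preserves self-adjointness. The right side of
\begin{equation}
 Y_i=-D_i-\sum_j\mathcal L_{ij}(Y_j)
 \label{eq:fixed}
\end{equation}
is thus a contraction with constant $1/2$ on self-adjoint tuples, in the norm
$\max_i\|Y_i\|$. Its fixed point has $\max_i\|Y_i\|\leq1/(q\kappa)$. Hence
$\|G-I\|\leq1$ and $G\geq0$. By Eq.~\eqref{eq:expand}, the operator
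$W=G^{1/2}\widehat V$ is an isometry. The processor applies $W$ and discards
$\mathcal K$ and the modes.

\emph{The output is unchanged.}
Let $\boldsymbol z=\beta\boldsymbol\zeta$ and $z_0=1$, and suppose that
$V(\boldsymbol z)$ is an isometry. Write $\langle Y\rangle$ for
$\langle\boldsymbol\zeta|Y|\boldsymbol\zeta\rangle$. The eigenvector property
gives $\langle B_a^*YB_b\rangle=\bar z_az_b\langle Y\rangle$. It follows that
\[
 \langle D_i\rangle=\Tr X_i\bigl[V(\boldsymbol z)^*V(\boldsymbol z)-I\bigr]=0,
 \qquad
 |\langle\mathcal L_{ij}(Y)\rangle|\leq\frac{|\langle Y\rangle|}{2q},
\]
where the inequality uses the coefficient bounds behind Eq.~\eqref{eq:small}.
Taking expectations in Eq.~\eqref{eq:fixed} yields
$\max_i|\langle Y_i\rangle|\leq\frac12\max_i|\langle Y_i\rangle|$. All these
expectations vanish, so $\langle G\rangle=I_{\mathcal K}$.

An output observable $O$ commutes with $G$, which acts only on discarded
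systems. Equation~\eqref{eq:eigen} now gives
\[
 \langle\boldsymbol\zeta|W^*OW|\boldsymbol\zeta\rangle
 =V(\boldsymbol z)^*\bigl(O\otimes\langle G\rangle\bigr)V(\boldsymbol z)
 =V(\boldsymbol z)^*OV(\boldsymbol z).
\]
This is the required equality of channels in the Heisenberg picture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
Let $V_1,\ldots,V_m$ be the $m=n^4$ matrix units, and let $(X_j)$ be a
Hermitian orthonormal basis of $\mathsf M_n$, so $q=n^2$.
Lemma~\ref{lem:dual} supplies the $h_j$ with $\kappa=3/\lambda$, and the span
hypothesis is automatic. Then $\beta\geq\lambda/(18n^7)$. Every entry of
$V-V_0$ has modulus at most $\|V-V_0\|\leq\beta/2$, so
Lemma~\ref{lem:processor} applies with $|\zeta_a|\leq1/2$.
\end{proof}

Call a set of channels on $\mathbb C^n$ a \emph{chart} if one processor exactly
implements all its members from programs $|\boldsymbol\zeta\rangle$ on $n^4$
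modes with $|\zeta_a|\leq1/2$. Unused modes are left in the vacuum. Every
single channel forms a chart.

\begin{lemma}[Charts for an algebra]
\label{lem:algebra}
Let $V$ dilate a channel $\mathcal N$ on $\mathbb C^n$, and let $\mathcal A$ be
a unital $*$-algebra. Suppose that every Hermitian $X\in\mathcal A$ equals
$V^*hV$ for a Hermitian $h$ with $\|h\|\leq\kappa\|X\|$. Fix a unitary
$U_0\in\mathcal A$. The channels $\mathcal N\circ\Ad_U$, for unitaries
$U\in\mathcal A$ with $\|U-U_0\|\leq1/(12n^5\kappa)$, form a chart.
\end{lemma}

\begin{proof}
The case $X=I$ shows that $\kappa\geq1$. Take a Hermitian orthonormal basis
$(X_j)$ of $\mathcal A$, with $m=q\leq n^2$ elements. Put $V_0=VU_0$ and
$V_a=VX_a$, and choose $h_j$ with $V^*h_jV=U_0X_jU_0^*$. Each operator
$V_a^*hV_b$ in Lemma~\ref{lem:processor} is a product of elements of
$\mathcal A$, so that lemma applies with $\beta\geq1/(6n^{9/2}\kappa)$. The
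coordinates of $U-U_0$ have modulus at most $\sqrt n\|U-U_0\|\leq\beta/2$.
\end{proof}

\section{Program entropy and upper bounds}
\label{app:upper}

The next proof uses the serial encoding argument of
Refs.~\cite{nayak,achkn,wang}. Its entropy is bounded through the excitation
number, since the program dimension is infinite.

\begin{proposition}[Capacity from a cover by charts]
\label{prop:charts}
Suppose that every member of $\mathcal H$ is within diamond distance
$\gamma/(2K)$ of a member of one of $N$ charts, where $0<\gamma\leq1$. Then
\[
 C_\gamma(\mathcal H,K)\leq6K\bigl[\log_2N+2n^4\log_2(4/\gamma)\bigr].
\]
\end{proposition}

\begin{proof}
Take a shattered tree of depth $L$. Replace every transition of every witness
by a nearby chart member. By telescoping, each response changes by at most
$\gamma/4$, so a margin of $\gamma/4$ remains. Put
$M=\lceil12/\gamma^2\rceil$, and encode the leaf $b$ in a register $Q$ as
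\[
 \bigotimes_{t=1}^K\bigl(|c_t\rangle\otimes
 |\boldsymbol\zeta_t\rangle^{\otimes M}\bigr).
\]
Here $c_t$ labels the chart of transition $t$, and $\boldsymbol\zeta_t$
specifies its program.

The processors reproduce the transitions as channels, so they also act
correctly on inputs entangled with the tester. From $Q$ one can therefore run
any tester $M$ times independently. At node $b_{<j}$, compare the acceptance
frequency with the threshold. By Hoeffding's inequality, this recovers $b_j$
with error probability at most $\exp(-M\gamma^2/8)<1/4$. For uniform $b$,
Fano's inequality and data processing give
$I(b_j:Q\mid b_{<j})\geq1-h_2(1/4)>1/6$. By the chain rule, $L/6$ is at most
$I(b:Q)$, which equals the entropy of the average encoding.

We bound this entropy by subadditivity. Each label contributes at most
$\log_2N$. The $M$ copies of one mode lie in the closed span of the orthonormal
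vectors
\[
 |e_k\rangle\propto\sum_{k_1+\cdots+k_M=k}|k_1,\ldots,k_M\rangle,
 \qquad k\geq0,
\]
because their amplitudes depend only on the total $k$. The mean of $k$ is
$M|\zeta|^2/(1-|\zeta|^2)\leq M/3$. Dephasing in this basis cannot decrease
entropy, and the geometric distribution maximizes entropy at a given mean.
These $M$ copies therefore contribute at most
$\log_2[\mathrm e(1+M/3)]\leq2\log_2(4/\gamma)$. Summing over $K$ labels and
$Kn^4$ modes proves the bound.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:law}]
Choose one dilation for each member of $\mathcal H$. They lie in the unit ball
of a real normed space of dimension $2n^4$. By volume comparison, they contain
a $\delta$-net of size at most $(1+2/\delta)^{2n^4}$.

Taking $\delta=\gamma/(4K)$ and single-channel charts in
Proposition~\ref{prop:charts} gives $O_n(K\log(K/\gamma))$. If $\lambda>0$,
take instead $\delta=\lambda/(36n^7)$ and the charts of
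Theorem~\ref{thm:program}. This gives $O_n(K\log(1/(\lambda\gamma)))$. The
smaller bound is the one claimed.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:curves}]
Capacity is nonincreasing in $\gamma$, so the bound just proved gives (a). It
also gives (c), because a positive continuous leakage has a positive minimum on
$[-1,1]$.

For (b), let $\Lambda$ be a Lipschitz constant of $V(\theta)$. The channels
with $|\theta|\leq\gamma/(4\Lambda K)$ are within diamond distance
$\gamma/(2K)$ of $\Phi_0$. The other parameters lie in $O(\log K)$ dyadic
ranges $2^{-k-1}\leq|\theta|\leq2^{-k}$. On such a range the leakage is at
least $c2^{-k-1}$. The chart around any of its points thus contains all
parameters within distance $c2^{-k-1}/(36d^7\Lambda)$. A number of charts
independent of $k$ covers the range. Proposition~\ref{prop:charts} applies with
$N=O(\log K)$.
\end{proof}

\section{A protected control qubit}
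\label{app:lower}

We use the two-state code of Zhou and Jiang~\cite{zj}. Let $\psi_0,\psi_1$
purify two input states $\rho_0,\rho_1$ on a common reference. Conditioned on
the value $c$ of a private control qubit, the tester prepares $\psi_c$ and sends
the input through a memoryless transition with dilation $V$. If $c=1$, it then
applies a unitary $W$ to the output and reference. Finally it discards both.
The populations of the control are unchanged, and its coherence
$\langle1|\cdot|0\rangle$ is multiplied by
\begin{equation}
 \xi=\langle V\psi_0|WV\psi_1\rangle.
 \label{eq:xi}
\end{equation}
The vectors $V\psi_c$ purify $\Phi^c(\rho_c)$. By Uhlmann's theorem, $W$ can be
chosen so that $\xi$ is the root fidelity of these two environment states. By
the Fuchs--van de Graaf inequality, this fidelity is at least one minus their
trace distance~\cite{watrous}.

\begin{proof}[Lower bound in Theorem~\ref{thm:law}]
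For $\Phi\in\mathcal H$, take orthogonal states attaining $\lambda(\Phi)$ and
choose $W$ as above. Let $\Pi$ project onto the support of $\rho_1$. The
unitary $e^{i\theta\Pi}$ fixes $\psi_0$ and multiplies $\psi_1$ by
$e^{i\theta}$. Hence the transition
$\Phi\circ\Ad_{e^{i\theta\Pi}}\in\mathcal H$ multiplies the control coherence
by $ve^{i\theta}$, where $v\geq1-\lambda(\Phi)$. Every tester for a sequence of
such dephased phase gates can be simulated on $\mathcal H$.

First choose $\Phi$ with $\lambda(\Phi)\leq(1+\lambda)/2$. Then
$v\geq(1-\lambda)/2\geq2\sqrt\gamma$. A tester that probes only transition $t$
has response $(1+v\cos\theta_t)/2$, which ranges over an interval of length
$v$. This interval contains $2^B$ points with spacing at least $\gamma$, where
$B=\lfloor\log_2(1+v/\gamma)\rfloor\geq\frac12\log_2(1/\gamma)$. Bisecting
these points for each transition in turn gives
\begin{equation}
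 C_\gamma(\mathcal H,K)\geq\frac K2\log_2\frac1\gamma.
 \label{eq:bisect}
\end{equation}

Put $\tau=\min\{K,1/\lambda\}$. If $\lambda\geq1/4$, then $\log_2\tau\leq2$ and
Eq.~\eqref{eq:bisect} suffices. Otherwise choose $\Phi$ with
$\lambda(\Phi)\leq\min\{1/4,\lambda+1/K\}$, so that $p=1-v\leq2/\tau$.
Theorem~C.1 of Ref.~\cite{wang} states that $K$ phase gates with coherence
factor $1-p$ have capacity at least $(K/16)\log_2(1+\min\{K,1/p\})$, provided
$p\leq1/4$ and $\gamma\leq1/16$. Thus
\[
 C_\gamma(\mathcal H,K)\geq\frac K{16}\log_2\Bigl(1+\frac\tau2\Bigr)
 \geq\frac K{32}\log_2\tau.
\]
In both cases, $C_\gamma(\mathcal H,K)\geq(K/34)\log_2(\tau/\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
Letting $\Psi$ be a unitary on the visible system gives the invariant class
$\{\mathcal N\circ\Ad_U\}$, whose leakage is $\lambda$. This proves the lower
bound. For the upper bound it suffices to show, when $\lambda>0$, that
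\begin{equation}
 \lambda(\mathcal H)\geq n^{-2}(\lambda/3)^{w+1}.
 \label{eq:tensor}
\end{equation}
Let $V$ be the tensor power of a dilation of $\mathcal N$. Apply
Lemma~\ref{lem:dual} to the Hermitian and anti-Hermitian parts of the matrix
units on $\mathbb C^d$, and take tensor products. Every matrix unit on
$\mathbb C^n$ then has the form $|i\rangle\langle j|=V^*h_{ij}V$ with
$\|h_{ij}\|\leq(3/\lambda)^{w+1}$.

Let $V_\Psi$ dilate $\Psi$. For Hermitian $X$, write
$V_\Psi XV_\Psi^*=\sum_{i,j}|i\rangle\langle j|\otimes X_{ij}$, where
$\|X_{ij}\|\leq\|X\|$. The operator $h=\sum_{i,j}h_{ij}\otimes X_{ij}$ acts on
the joint environment and satisfies $(VV_\Psi)^*h(VV_\Psi)=X$. Its norm is at
most $n^2(3/\lambda)^{w+1}\|X\|$. The converse in Lemma~\ref{lem:dual}, which
holds for any environment dimension, gives Eq.~\eqref{eq:tensor}.
\end{proof}

\section{Pulse trees near Heisenberg points}
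\label{app:pulse}

\subsection{Three reductions}

The first reduction allows a small fraction of incorrect responses. Its proof
uses Littlestone's standard optimal algorithm~\cite{littlestone}.

\begin{lemma}[Trees with few errors]
\label{lem:errors}
Assign a process $P_b$ from a given class to each $b\in\{\pm1\}^L$, and a
tester $E_{b_{<j}}$ to each prefix. Call $j$ bad for $b$ if
$b_j[f_{P_b}(E_{b_{<j}})-1/2]<\gamma/2$. If a uniform $b$ has at most $L/20$
bad indices in expectation, then the class has $\sfat_\gamma\geq L/20$.
\end{lemma}

\begin{proof}
Suppose that the capacity is $C<L/20$. We predict the bits in order. Let
$\mathcal V$ contain the processes that satisfy the margin inequality at every
earlier index that was not bad. Let $\mathcal V_\pm$ be its subsets with
$\pm(f-1/2)\geq\gamma/2$ on the current tester. Predict the sign whose subset
has larger capacity, with ties broken by a fixed rule and capacity $-1$ for the
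empty set.

The two subsets cannot both have the capacity of $\mathcal V$, since their
trees could then be joined to a deeper one. A wrong prediction at an index that
is not bad therefore lowers the capacity of $\mathcal V$. As $\mathcal V$
always contains $P_b$, this happens at most $C$ times. The expected total
number of wrong predictions is at most $L/10$.

The indicator strings of the bad indices and of the wrong predictions determine
$b$ by induction. Subadditivity and concavity of entropy give
$L\leq L[h_2(1/20)+h_2(1/10)]<L$, a contradiction.
\end{proof}

\begin{lemma}[Increasing the gap]
\label{lem:amplify}
For a memoryless class and $0<\gamma_0,\gamma<1$, put
$M=\lceil2\gamma_0^{-2}\ln(2/(1-\gamma))\rceil$. Then
$C_\gamma(\mathcal H,K)\geq C_{\gamma_0}(\mathcal H,\lfloor K/M\rfloor)$ for
$K\geq M$.
\end{lemma}

\begin{proof}
Repeat each witness sequence $M$ times and pad it with a fixed transition. At
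each node, run the original tester on every copy and accept if the acceptance
frequency exceeds the original threshold. Hoeffding's inequality bounds the
error by $\exp(-M\gamma_0^2/2)\leq(1-\gamma)/2$. Use the new threshold $1/2$.
\end{proof}

Two distinct channels differ by some gap $\gamma_0>0$ on a one-step test.
Choosing between them at each transition gives a tree of depth $K$. By
Lemma~\ref{lem:amplify}, every memoryless class with two members has capacity
$\Omega(K)$ at each fixed $\gamma<1$. This proves the lower bound in
Theorem~\ref{thm:curves}(c).

For a curve as in Section~\ref{sec:curves}, let $a(\theta)$ be the
operator-norm distance from $H(\theta)$ to $\mathcal S(\Phi_\theta)$.

\begin{lemma}[A signed phase to first order]
\label{lem:kick}
Fix $a>0$. There is a constant $\Gamma$, depending only on $a$ and the curve,
with the following property. For any known $\bar\theta$ with
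$a(\bar\theta)\geq a$ and any $s=\pm1$, the tester can use
$\Phi_{\bar\theta+\delta}$ to multiply the control coherence by a number $\xi$
with $|\xi|\leq1$ and $|\xi-e^{isa\delta}|\leq\Gamma\delta^2$.
\end{lemma}

\begin{proof}
By Hahn--Banach and rescaling, there is a Hermitian $Z$ with $\|Z\|_1\leq1$
that annihilates $\mathcal S(\Phi_{\bar\theta})$ and satisfies
$\Tr ZH(\bar\theta)=sa$. It is traceless, so $Z=\rho_1-\rho_0$ for two states.
These states give the same environment state at $\bar\theta$. Choose $W$ with
$WV(\bar\theta)\psi_1=V(\bar\theta)\psi_0$.

The factor in Eq.~\eqref{eq:xi} then satisfies $\xi(\bar\theta)=1$ and
\[
 \xi'(\bar\theta)
 =\langle V'\psi_0|V\psi_0\rangle+\langle V\psi_1|V'\psi_1\rangle
 =i\Tr(\rho_1-\rho_0)H(\bar\theta)=isa.
\]
Moreover, $|\xi''|\leq2\|V''\|+2\|V'\|^2$ everywhere. Taylor's theorem proves
the claim.
\end{proof}

\subsection{The pulse construction}

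We prove the lower bounds in Theorem~\ref{thm:curves}(a) and (b) together. In
case (a), choose a point of the given interval where
$\dim\mathcal S(\Phi_\theta)$ is largest. Rank is lower semicontinuous, so this
dimension is constant nearby. There the span and the distance $a(\theta)$ vary
continuously. After translating the parameter, we may assume that
$a(\theta)\geq a>0$ on an interval $[-\eta,\eta]$. In case (b), put $a=a(0)$.
In both cases, decrease $\eta\in(0,1]$ until
\begin{equation}
 24a\eta\leq\pi/2,\qquad16\Gamma\eta\leq a.
 \label{eq:eta}
\end{equation}

Let $g=2^\ell\geq2$ be a group size and $J$ a number of stages, both to be
chosen below. Define
\[
 Q=40g+1,\qquad\nu_k=243Q^k,\qquad\sigma_k=\eta/\sqrt{\nu_k}
 \qquad(1\leq k\leq J),
\]
and assume that $2g\nu_J\leq K$. Each parameter $\theta_t$ starts at zero and
receives at most one pulse $\pm\sigma_k$ at stage $k$. Since
$\sum_k\sigma_k\leq\eta$, all partial sums lie in $[-\eta,\eta]$.

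\emph{Blocks.}
In case (a), every transition is available at every stage. In case (b), a
transition is available only until it receives a pulse, and we require
$J\leq g$. At stage $k$, use the earliest available transitions to form
$\lfloor K/(2g\nu_k)\rfloor$ disjoint blocks. Each block consists of $\nu_k$
groups of $g$ transitions, and one transition in each group will receive a
pulse. A stage thus places at most $K/(2g)$ pulses, so at least $K/2$
transitions are always available. Label the members of each group by the vectors
in $\{\pm1\}^\ell$, and let $y_u(t)$ be coordinate $u$ of the label of $t$.

\emph{Encoding.}
Each block at stage $k$ carries bits $b_{uj}\in\{\pm1\}$, for $u\leq\ell$ and
$j\leq Q^k$. Draw auxiliary uniform signs $w_{uji}$ for each block, where
$i\leq\nu_k$ indexes its groups. Also draw a uniform sign $\varepsilon_{tk}$
for each transition and stage. All these signs are independent and known to the
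tester. Put
\[
 x_{iu}=\sgn\sum_{j=1}^{Q^k}b_{uj}w_{uji}.
\]
There are no ties, because $Q$ is odd. This is the majority random access
code~\cite{almo}. In group $i$, the transition $t$ with label
$(x_{i1},\ldots,x_{i\ell})$ receives the pulse $\varepsilon_{tk}\sigma_k$.

For fixed auxiliary signs, the full bit string $b$ determines one process
$P_b$. Its length is
\begin{equation}
 L=\sum_{k=1}^J\Bigl\lfloor\frac K{2g\nu_k}\Bigr\rfloor\ell Q^k
 \geq\frac{JK\ell}{972g}.
 \label{eq:depth}
\end{equation}

\emph{Tests.}
Order the bits by stage, and consider a bit $b_{uj}$ of a block $D$ at stage
$k$. The earlier stages determine $D$ and the sum $\bar\theta_t$ of the earlier
pulses at each $t\in D$. We have $a(\bar\theta_t)\geq a$ in both cases, since
in case (b) availability means $\bar\theta_t=0$. For $t$ in group $i$ of $D$,
apply Lemma~\ref{lem:kick} at $\bar\theta_t$ with the sign
\[
 s_t=\varepsilon_{tk}\,w_{uji}\,y_u(t).
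\]
At all other transitions, leave the control untouched, supply a fixed input and
discard the output. Start the control in $|+\rangle$ and accept on
$(|0\rangle+i|1\rangle)/\sqrt2$. This tester depends only on earlier bits and
the auxiliary signs.

Its response is $f=\frac12+\frac12\operatorname{Im}\prod_{t\in D}\xi_t$. Put
$\delta_t=\theta_t-\bar\theta_t$ and $A=\sum_{t\in D}s_t\delta_t$. The block
has $g\nu_k$ transitions and receives $\nu_k$ pulses at stage $k$. Hence
\[
 \Bigl(\sum_{t\in D}\delta_t^2\Bigr)^{1/2}
 \leq\sqrt{\nu_k}\,\sigma_k+\sqrt{g\nu_k}\sum_{l>k}\sigma_l
 \leq\eta+\frac{\eta\sqrt g}{\sqrt Q-1}\leq2\eta.
\]
Telescoping the product and using Lemma~\ref{lem:kick} gives
\begin{equation}
 \bigl|f-\tfrac12-\tfrac12\sin(aA)\bigr|\leq2\Gamma\eta^2.
 \label{eq:response}
\end{equation}

\emph{Error probability.}
Fix $b$ and take probabilities over the auxiliary signs. Write
\[
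 b_{uj}A=\sigma_k\sum_{i=1}^{\nu_k}b_{uj}w_{uji}x_{iu}+A',
\]
where $A'$ is the contribution of later stages. The summands are independent
signs. By symmetry, their mean is $\mathbb E|\Sigma|/Q^k$, where $\Sigma$ is a
sum of $Q^k$ independent uniform signs. The second and fourth moments of
$\Sigma$ give $\sqrt{Q^k/3}\leq\mathbb E|\Sigma|\leq\sqrt{Q^k}$. The sum over
$i$ therefore has mean between $9\sqrt{\nu_k}$ and $16\sqrt{\nu_k}$, and
variance at most $\nu_k$. By Chebyshev's inequality, it lies between
$2\sqrt{\nu_k}$ and $23\sqrt{\nu_k}$ except with probability at most $1/49$.

The pulse positions do not depend on the signs $\varepsilon$. Conditional on
all signs $w$ and on the signs $\varepsilon_{tk}$, the term $A'$ is thus a
linear combination of the independent signs $\varepsilon_{tl}$ with $l>k$. It
follows that
\[
 \mathbb E(A')^2\leq g\nu_k\sum_{l>k}\sigma_l^2
 \leq\frac{g\eta^2}{Q-1}=\frac{\eta^2}{40}.
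\]
So $|A'|\leq\eta$ except with probability at most $1/40$.

Outside an event of probability less than $1/20$, we therefore have
$\eta\leq b_{uj}A\leq24\eta$. Equations~\eqref{eq:eta}
and~\eqref{eq:response} then give
\[
 b_{uj}\bigl(f-\tfrac12\bigr)\geq\frac{a\eta}4-2\Gamma\eta^2
 \geq\frac{a\eta}8.
\]
Average over $b$ and fix auxiliary signs for which the expected number of bad
indices is at most $L/20$. Lemma~\ref{lem:errors} yields
$C_{\gamma_0}(\mathcal H,K)\geq L/20$ at the gap $\gamma_0=a\eta/4$, which does
not depend on $K$, $g$ or $J$.

\emph{Choice of parameters.}
In case (a), take $g=2$ and $J=\lfloor\log_{81}(K/972)\rfloor$. Then
$2g\nu_J\leq K$, and Eq.~\eqref{eq:depth} gives $L=\Omega(K\log K)$.

In case (b), let $g$ be the largest power of two not exceeding
$\sqrt{\log_2K}$, and take $J=g$. For large $K$ we have
$2g\nu_J=486g(40g+1)^g\leq K$, and
$L\geq K\ell/972=\Omega(K\log\log K)$.

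Lemma~\ref{lem:amplify} transfers both bounds to every fixed $\gamma<1$. This
completes the proof of Theorem~\ref{thm:curves}.\hfill$\square$

\section{Known noise, neighborhoods and Pauli errors}
\label{app:known}

\begin{proof}[Proof of Theorem~\ref{thm:algebra}]
If $\mathcal A\subseteq\mathcal S(\mathcal N)$, the hypothesis of
Lemma~\ref{lem:algebra} holds with a finite $\kappa$. Finitely many charts
cover $\mathcal H$, and Proposition~\ref{prop:charts} gives $O(K)$. The
matching lower bound was noted after Lemma~\ref{lem:amplify}.

Otherwise choose a Hermitian $H\in\mathcal A\setminus\mathcal S(\mathcal N)$,
and let $V$ dilate $\mathcal N$. The curve $Ve^{i\theta H}$ has Hamiltonian $H$
and Kraus span $e^{-i\theta H}\mathcal S(\mathcal N)e^{i\theta H}$. Every
$\theta$ is therefore a Heisenberg point. Theorem~\ref{thm:curves}(a) gives the
lower bound, and Theorem~\ref{thm:law} gives the upper bound.
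\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The square root of the Choi matrix defines a dilation that depends continuously
on the channel. If $\mathcal S(\Phi)=\mathsf M_d$, Theorem~\ref{thm:program}
thus places a neighborhood of $\Phi$ in one chart, and its capacity is
$\Theta(K)$. Truncate each of the $d^4$ modes to its first $D$ levels and
renormalize. The program changes by at most $2d^2\,2^{-D}$ in trace norm, which
also bounds the diamond error. Taking $D=\lceil\log_2(2d^2/\epsilon)\rceil$
uses $d^4\lceil\log_2D\rceil$ qubits.

Otherwise, every neighborhood $\mathcal H$ contains a curve
$\Phi\circ\Ad_{e^{i\theta H}}$ with a sufficiently small Hermitian
$H\notin\mathcal S(\Phi)$. As above, its capacity is $\Theta(K\log K)$. Suppose
that $B$ qubits program $\mathcal H$ to diamond error $\epsilon$, and put
$K=\lfloor1/(4\epsilon)\rfloor$. Then $KB$ qubits reproduce all responses of a
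process to within $1/8$. For such an encoding, Lemma~B.2 of Ref.~\cite{wang}
gives $C_{1/2}(\mathcal H,K)\leq KB/[1-h_2(3/8)]$. Hence
$B=\Omega(\log(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pauli}]
In the stated range, Appendix~D of Ref.~\cite{wang} proves
\[
 \frac{RT}{32}\log_2\bigl(1+\min\{T,1/e\}\bigr)
 \leq\sfat_\gamma\mathcal N^{\mathrm P}_{R,T,q}
 \leq RT\log_2\lceil8\pi T/\gamma\rceil.
\]
It also gives, for each table entry, a tester with response
$[1+(1-2e)\cos\theta_{tj}]/2$. Since $1-2e\geq2\sqrt\gamma$, the bisection
behind Eq.~\eqref{eq:bisect} supplies the further lower bound
$(RT/2)\log_2(1/\gamma)$.

It remains to prove the upper bound $O(RT\log(1/(e\gamma)))$ for $e>0$. Use the
dilation $V=\sum_P\sqrt{q_P}\,P\otimes|P\rangle$. Each of
\[
 h=\frac{|I\rangle\langle Z|+|Z\rangle\langle I|}{2\sqrt{q_Iq_Z}},
 \qquad
 h=\frac{i|Y\rangle\langle X|-i|X\rangle\langle Y|}{2\sqrt{q_Xq_Y}}
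\]
satisfies $V^*hV=\sigma_z$ when its denominator is nonzero. At least one
denominator is at least $e$. Lemma~\ref{lem:algebra} therefore applies to the
diagonal algebra with $\kappa=1/e$, so $O(1/e)$ charts cover the noisy phase
gates.

Supply one chart label and one program for each table entry. A simulator loads
the address $j$ and uses the program of entry $(t,j)$ in slot $t$, which
reproduces the process exactly. The proof of Proposition~\ref{prop:charts},
with $RT$ programs in place of $K$, gives the required bound.
\end{proof}

\end{document}
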